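# Distributed Scheduling on Fault-prone Machines: One-Machine Ratios Transfer with Serial Numbers, but Not Always Without

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ identical machines that take tasks from a passive shared repository and do not communicate, while an adversary controls task arrivals, crashes and restarts. We ask whether deterministic distributed algorithms can always match the *completed-load* competitiveness achievable on a single machine. The set of task sizes is finite, and machines are allowed to idle.

We first show that they can, up to an arbitrarily small loss, if the repository numbers the tasks of each size consecutively. For every set of sizes, speedup $s\ge1$, $m$ and $\varepsilon>0$, any $\alpha$-competitive one-machine algorithm yields an $(\alpha-\varepsilon)$-competitive distributed algorithm with the same speedup, even if crashes erase all memory. The optimal ratio is then independent of $m$ and equals that of a central scheduler. The algorithm stores its state by leaving a small fraction of the tasks pending forever.

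We then show that this is false without serial numbers. For sizes $2$ and $5$ and speedup $8/5$, the optimal ratio of one machine with stable storage is $16/21>0.761$. For two or more such machines it is below $0.758$, and for memoryless machines it is at most $8/13$.

## 1 Introduction

Many computing platforms are organized around a queue. Clients deposit tasks, and workers fetch them, execute them and report back. Workers fail often, and a failure destroys the work in progress. Zavou and Fernández Anta [12] study such a system with adversarial arrivals and crashes and no central scheduler. They compare the total size of the tasks completed by an online algorithm, possibly running with a speedup $s$, with that of an offline schedule.

Their work is driven by the relation between one machine and many. Impossibility results for one machine extend to $m$ machines, because the adversary can keep all the others crashed. Algorithms are harder to extend. A machine does not know what the others are executing or when they crashed, and after a restart it may not know its own past. Positive results have therefore been carried over one algorithm at a time, and sometimes the natural extension fails.

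In this paper we address the general question: *can every ratio achievable on one machine be achieved by $m$ distributed machines?* The answer depends on a small feature of the repository, namely whether it gives serial numbers to the tasks.

**Related Work.** Georgiou and Kowalski [7] applied competitive analysis to dynamically injected tasks on crash-prone processors. The repository model with speedup is due to Fernández Anta et al. [4].

The one-machine problem is equivalent to packet scheduling under adversarial jamming. For $s=1$, its optimal ratio was found in [3] for two sizes and by Jurdziński et al. [9] for any finite set of sizes. Böhm et al. [2] gave a one-machine algorithm that, for any finite set of sizes, has ratio $s/(s+2)$ for $1\le s<4$ and ratio $1$ for $s\ge4$. They also showed that the proof of the speedup-$7/2$ result in [4] is incorrect.

Several channels under one central sender are considered in [9] and by Garncarek et al. [6]. The latter show that, for channels jammed simultaneously, it matters whether errors erase the sender's memory.

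The closest work is [12]. It shows that for $s=1$ the optimal one-machine ratio can be reached on $m$ distributed machines. It also extends two guarantees that need a speedup at least as large as the ratio of the extreme task sizes. Finally, it gives an example in which the parallel version of Longest In System loses its one-machine guarantee. That example concerns one policy. We know of no earlier instance in this model where *every* distributed algorithm has a worse ratio than the one-machine optimum, and of no general transfer theorem.

We borrow several ideas. Buffering outcomes until a simulated algorithm asks for them is the method of Joulani et al. [8] for stochastic learning with delayed feedback. Storing a changing state in irreversible bits is the idea of write-once memory [10]. Our adversaries refine the phase constructions of [3, 4]. Our one-machine strategy is in the spirit of approachability [1], and our use of Ramsey's theorem follows [5, 11].

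**Contributions.** Table 1 summarizes the results. Here $\mathcal C_1(\Pi,s)$ is the optimal ratio of one machine with stable storage, for the set of sizes $\Pi$ and speedup $s$.

| Setting | Any finite $\Pi$, any $s\ge1$ | $\Pi=\{2,5\}$, $s=8/5$ |
|---|---|---|
| One machine, stable storage | $\mathcal C_1(\Pi,s)$ | $16/21$ [Th. 2] |
| $m$ machines, central scheduler | $\mathcal C_1(\Pi,s)$ [Th. 1] | $16/21$ |
| $m$ memoryless machines, serial numbers | $\mathcal C_1(\Pi,s)$ [Th. 1] | $16/21$ |
| $m\ge2$ machines, stable storage, no serial numbers | $\le\mathcal C_1(\Pi,s)$ | $<0.758$ [Th. 3] |
| $m$ memoryless machines, no serial numbers | $\le\mathcal C_1(\Pi,s)$ | $\le 8/13$ [Th. 4] |

*Table 1: Optimal completed-load ratios, as suprema over deterministic algorithms.*

Section 3 proves the transfer theorem. The reduction treats the one-machine algorithm as a black box, so it also covers the sizes and speedups for which $\mathcal C_1$ is unknown. It has three costs: the additive constant is very large, local computation is unrestricted, and the resulting algorithm is not work conserving.

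Section 4 shows that the serial numbers, which we add to the model of [12], cannot simply be dropped. Without them, a second machine can strictly lower the optimal ratio, even if all machines have clocks and unlimited stable storage.

## 2 Model and Definitions

There are $m$ machines, with ids $0,\dots,m-1$, and a repository with three instantaneous operations. A client adds a task with *inject*. A machine reads the set of pending tasks with *get*. On finishing a task it immediately calls *inform*, which removes the task from the repository. Machines have no other means of communication.

Algorithms are deterministic. A machine may *wait*, in which case it repeats its *get* whenever the repository changes.

**Event ordering.** Simultaneous events are ordered as follows: *inform* operations, crashes, restarts, injections, *get* operations. Thus a task that finishes at the instant of a crash is completed. The adversary causes finitely many events in any bounded interval.

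**Tasks.** Sizes come from a known set $\Pi=\{\pi_1<\dots<\pi_k\}$, and $\rho=\pi_k/\pi_1$. The *load* of a set of tasks is its total size. With speedup $s\ge1$, a $\pi$-task needs $\pi/s$ uninterrupted time. A task executed several times counts once.

In a *plain* repository, a task shows its size, its arrival time, and an identifier chosen by the client. In a *numbered* repository, the $n$th injected task of each size also shows the *serial number* $n$. Neither repository shows completed tasks.

**Machine Crashes and Restarts.** The adversary chooses all injections, crashes and restarts. It may restart a machine at the instant it crashes. A *memoryless* machine restarts knowing only its id and the algorithm. A machine with *stable storage* remembers everything it has seen.

In [12] some machine must be alive at all times. Our algorithm does not need this assumption, and our adversaries respect it.

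**Efficiency Measures.** Let $C_t(\cdot)$ denote the load completed by time $t$. An algorithm ALG with speedup $s$ is *$\alpha$-competitive* if
$$C_t(\mathrm{ALG})\ge\alpha\, C_t(X)-\Delta$$
for every adversarial pattern, every $t$, and every offline schedule $X$ that runs without speedup under the same pattern. The constant $\Delta$ may depend on the algorithm, $\Pi$, $s$ and $m$. The *optimal ratio* of a setting is the supremum of the achievable $\alpha$.

A *central scheduler* never fails, sees all events as they occur, and controls all machines. It can simulate any distributed algorithm. A single machine with stable storage can number the tasks itself, so $\mathcal C_1(\Pi,s)$ does not depend on the type of repository.

## 3 Serial Numbers

We first turn a one-machine algorithm into a strategy for a sequential game. We then let $m$ machines play a single copy of that game together.

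### 3.1 A Game for One Machine

Fix $\Lambda>0$. A *round* has four steps:

1. The adversary injects finitely many tasks.
2. The player lists all its pending tasks in some order.
3. The adversary chooses a length $\lambda\in(0,\Lambda]$.
4. The player completes the longest prefix of its list that has load at most $s\lambda$.

An *offline schedule* $Y$ completes in each round a set of load at most $\lambda$, chosen among the injected tasks it has not yet completed. The player does not see $Y$. We write $A$ and $|Y|$ for the loads completed by the player and by $Y$.

**Definition 1.** A ratio $\alpha>0$ is *attainable* if, for every $\Lambda$, there are a strategy and a constant $\Delta$ such that $A\ge\alpha|Y|-\Delta$ holds at all times and for all $Y$.

We also use a variant with *gifts*. Before the player lists its tasks, the adversary may declare some of them completed. Gifts count towards $A$ and do not affect $Y$.

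**Lemma 1.** *(a) If a central scheduler is $\alpha$-competitive on some number of machines, where $\alpha>0$, then $\alpha$ is attainable. (b) An attainable ratio remains attainable with gifts.*

*Proof.* For (a), simulate the scheduler with all machines but one crashed. Each round is an interval from a restart of that machine to its next crash, with the injections at the start. Order the scheduler's pending tasks as it would complete them if no further crash or injection occurred, with the tasks it would never complete at the end. For (b), simulate the given strategy on the same injections and lengths without gifts, and take its list.

In both cases the player uses the simulated list, after deleting the tasks that the player has already completed or received. The tasks that the simulation completes in a round form a prefix of its list of load at most $s\lambda$. Deletions only move tasks forward. By induction, the player has completed every task that the simulation has, and so it inherits the guarantee. ∎

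### 3.2 Algorithm Ledger

The machines work in *epochs*. During an epoch, every machine repeatedly tries the sequence of sizes at the head of the player's list. The serial numbers of the missing tasks reveal how far these attempts got. The machines then agree on a rounded summary of the epoch, and record it by completing a task reserved for that summary.

The summarized attempts are fed to the player as rounds, each at a moment when the player asks for that same sequence of sizes. A restarted machine rebuilds the whole game from the summaries.

**Special Notation & Terminology.** Let $\alpha$ be attainable. The algorithm has two parameters, a length $L\ge\pi_k$ and a positive integer $K$. Put
$$\Lambda=L+\pi_k,\qquad r=\lceil L/\pi_1\rceil,\qquad D=mK\lceil\Lambda/\pi_1\rceil,$$
$$B=1+mrK,\qquad H=\lfloor m\rho\rfloor+1,\qquad N=H+(K+1)^{mr}(D+1)^k .$$
Fix a strategy that attains $\alpha$ with gifts for this $\Lambda$.

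*Patterns.* The *pattern* of a list of load at least $L$ is the sequence of sizes $P=(w_1,\dots,w_\ell)$ of its shortest prefix of load at least $L$. The empty list has the empty pattern. Since $\ell\le r$, there are finitely many patterns.

Let $S_j=w_1+\dots+w_j$. For $0\le j<\ell$, fix a length $\lambda(P,j)\in(S_j/s,\,S_{j+1}/s)$ so large that every load smaller than $S_{j+1}/s$ is at most $\lambda(P,j)$. This is possible because there are finitely many such loads. Put $\lambda(P,\ell)=S_\ell/s$, and put $\lambda(P,0)=\pi_k$ for the empty pattern. All these lengths are at most $\Lambda$. If the player's list has pattern $P$, it completes exactly $j$ tasks in a round of length $\lambda(P,j)$.

We say that $P$ *exposes* $\pi_i$ if $P$ is empty or $w_1>s\pi_i$. In that case $\pi_i\le\lambda(P,0)$.

*Blocks.* Block $b$ of size $\pi_i$ consists of the $\pi_i$-tasks numbered $(b-1)N+1,\dots,bN$. It is *present* once the $\pi_i$-task numbered $bN+1$ has been injected. The algorithm only executes tasks of present blocks, so the newest task of each size is always pending. A *get* therefore reveals which blocks are present and which of their tasks are completed.

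*State.* Each epoch has a fixed state, consisting of:

- a position of the game, and the pattern $P$ of the player's list;
- a multiset of waiting *tokens*, each a pair of a pattern and a positive integer;
- for each size $\pi_i$, a number $b_i$ of *acknowledged* blocks, and a finite set of *retired* blocks whose cardinality is $f_i$.

In epoch 1 everything is empty or zero.

*Layout.* For each size $\pi_i$, take the non-retired blocks in increasing order, whether or not they are present. The first is the *control block* of that size. The following ones are dealt out in a fixed order, $K$ to each pair $(p,j)$ where $p$ is a machine and $w_j=\pi_i$. These $K$ blocks form *lane* $(p,j)$.

*Records.* A *record* consists of integers $n_{p,j}\in[0,K]$, for $0\le p<m$ and $1\le j\le r$, and integers $d_i\in[0,D]$, for $1\le i\le k$. By the choice of $N$, each control block can be divided into one *ballot* task for each possible record and $H$ *seal* tasks.

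The record *observed* at a *get* is defined as follows:

- $n_{p,j}$ is the number of fully completed blocks in lane $(p,j)$, with $n_{p,j}=0$ for $j>\ell$;
- $d_i$ is the number of present blocks of size $\pi_i$ minus $b_i$, capped at $D$.

An epoch is *ripe* if some lane is fully completed, or if some size $\pi_i$ exposed by $P$ has at least $b_i+K$ present blocks. It is *closed* once at least $H$ seals in total are completed in its control blocks. Its *adopted record* is then the lexicographically first record with a completed ballot in one of these blocks. The next epoch begins at the instant of closing.

*Algorithm description.* After each *get*, a machine finds the current epoch. It starts from the state of epoch 1 and, as long as the epoch under consideration is closed, applies Update to the adopted record. It then acts as in Algorithm 1. Ties are broken by a fixed rule.

**Algorithm 1: Ledger (for machine $p$)**

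```
Upon awaking or restart: j ← 1
Repeat
  Get the pending tasks; compute the current epoch and its state
  If the epoch is not ripe then
    If P is empty then wait
    Else execute the first pending task of lane (p,j); Inform
         j ← (j mod ℓ) + 1
  Else
    j ← 1
    If no control block is present then wait
    Else Z ← the present control block of smallest task size
         If no ballot of this epoch is completed
           then execute the ballot in Z of the observed record
           else execute the first pending seal in Z
         Inform
```

**Algorithm 2: Update (a local computation on a record $n,d$)**

```
1 For each i: b_i ← b_i + d_i; inject N·d_i π_i-tasks into the game
2 For each lane (p,j): create N·(n_{p,j} − n_{p,j+1}) tokens (P,j)
3 Retire all control blocks, and the first min(K, n_{p,j}+1)
    blocks of each lane (p,j)
4 For each i with b_i < f_i + B: gift all pending π_i-tasks
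5 Repeat
6   If the player's pending load is below L, gift all of it
7   P ← the pattern of the player's list
8   If a token (P,j) is waiting, remove it and play length λ(P,j)
9   Else if this call has played fewer than N·(b_1+...+b_k) blank
      rounds with pattern P, play a blank round, of length λ(P,0)
10  Else return
```

Update terminates because there are finitely many tokens and patterns. The next lemma shows that concurrent executions and crashes cannot corrupt the records.

**Lemma 2.** *The following hold for every epoch.*

*(a) When it begins, no task of a non-retired block is completed or in execution.*

*(b) Every task selected in it is pending and belongs to a present block.*

*(c) If it closes, all its lane and ballot executions end strictly before the closing, and its adopted record never changes afterwards.*

*(d) If it closes with $c_{p,j}$ tasks completed in lane $(p,j)$, its adopted record satisfies $n_{p,j}\ge n_{p,j+1}$ and $Nn_{p,j}\le c_{p,j}\le N(n_{p,j}+1)$.*

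*Proof.* We use induction on the epochs. Part (a) is trivial for epoch 1. Assume it for the current epoch.

The layout only uses blocks of size $\pi_i$ with index at most $f_i+B$. If $P$ contains $\pi_i$, the player has a pending $\pi_i$-task, so $b_i\ge f_i+B$ by line 4. The first $b_i$ blocks are present, and hence so are all lanes. Every lane has a pending task until the epoch is ripe. Every present control block has a pending seal until the epoch is closed. A ballot is selected only when none is completed. This proves (b).

A ripe epoch stays ripe. Let $t_0$ be the time at which its first ballot is completed. All lane and ballot executions start before $t_0$, so they end before $t_0+\pi_k/s$. Seals start at $t_0$ or later. By time $t_0+\pi_k/s$ each machine completes at most $\rho$ of them, which is fewer than $H$ in total. So the closing comes later. The control blocks are then retired, and no later layout uses them. This proves (c). In particular, the *get* that follows a lane task sees the same epoch, so every machine enters each epoch with $j=1$.

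Each completion in lane $(p,j+1)$ directly follows a completion by $p$ in lane $(p,j)$. Hence $n_{p,j}\ge n_{p,j+1}$. The adopted record was observed when the epoch was already ripe, and from then on each lane gains at most one completion. This proves (d).

By (c) and (d), line 3 retires every block in which a task was completed or is still in execution. This gives (a) for the next epoch. ∎

Thus all machines compute the same sequence of states, and they share one play of the game.

**Observation 1.** *At most $mKN$ tokens of each pattern are ever waiting.*

Indeed, tokens of pattern $P$ are only created after an epoch with pattern $P$. At most $mKN$ are created, and none was waiting when that epoch began.

### 3.3 Completed Load of Ledger

Fix an adversarial pattern, a time $T$ and an offline schedule $X$. Ignore everything after $T$, as if all machines crashed at that time. Let $W$ and $|X|$ be the loads completed by Ledger and by $X$. Let $E$ be the number of epochs begun, and let $A$ be the player's load in the last state.

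We use two kinds of constants. The letter $c$ stands for quantities that depend only on $\Pi$, $m$, $L$ and $\alpha$, and *not on $K$ or $N$*. The term $O(1)$ may depend on all parameters and on the strategy, but not on the adversarial pattern, $T$ or $X$.

A *run* is a maximal sequence of consecutive lane executions of one machine at positions $1,2,\dots$, with no crash between them. It ends with a crash, or because the epoch is ripe, or because position $\ell$ is completed. In the last case it is *full*. A *$j$-run* completes exactly $j$ tasks, and it is *productive* if $j\ge1$. A $j$-run lasts less than $S_{j+1}/s$ if $j<\ell$, and exactly $S_\ell/s$ if $j=\ell$.

By Lemma 2(d), for $j\ge1$, the number of $j$-runs of machine $p$ in a closed epoch is
$$c_{p,j}-c_{p,j+1}\le N(n_{p,j}-n_{p,j+1})+N,$$
where $c_{p,\ell+1}=0$. Assign distinct tokens created for lane $(p,j)$ to all but at most $N$ of these runs. Call a run *matched* if it has a token and that token has been played. The last epoch has at most $mKN$ productive runs. With Observation 1, this shows that
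$$\text{at most } mrNE+O(1)\text{ productive runs are unmatched.}\tag{1}$$

A task completed by $X$ is *covered* by a matched run if $X$ executes it entirely during that run, on the same machine. The load covered by a $j$-run with pattern $P$ is at most $\lambda(P,j)$.

We define an offline schedule $Y$ for the game.

- In the round of the token of a matched run, $Y$ completes as many tasks of each size as the run covers. If it has too few tasks of some size, it completes all that it has.
- In a blank round, $Y$ completes one task of an exposed size, if it has any.
- In all other rounds, $Y$ does nothing.

This schedule is feasible, so $|Y|\le A/\alpha+O(1)$. Let $y_i$ be the number of $\pi_i$-tasks that it completes. Line 9 of Update gives the following.

**Observation 2.** *If the pattern of an epoch exposes $\pi_i$, then in the state of that epoch $Y$ has completed all $Nb_i$ tasks of size $\pi_i$ injected into the game.*

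We first show that gifts and bookkeeping are cheap.

**Lemma 3.** *We have $A\le W+cNE+O(1)$. If $K$ is large enough, then $NE\le(c/K)\,W+O(1)$.*

*Proof.* Let $u_i$ be the sum of the entries $n_{p,j}$ of lanes of size $\pi_i$, over the records adopted so far. A token $(P,j)$ stands for the first $j$ tasks of $P$. The tokens created so far thus stand for exactly $Nu_i$ tasks of size $\pi_i$, and Ledger has completed at least that many. So the player completes a load of at most $W$ in rounds. By Observation 1, at every point it has completed at least $Nu_i-O(1)$ tasks of size $\pi_i$ in rounds.

Line 3 gives $f_i\le u_i+(1+mr)E$. Consider the last time that line 4 applies to size $\pi_i$. The number of $\pi_i$-tasks injected into the game is then $Nb_i<N(f_i+B)$. Hence at most $(1+mr)NE+O(1)$ of them are gifts. Line 6 gifts a load below $L$ in each call. This proves the first claim.

Each adopted record was observed in a ripe epoch. So it has some $n_{p,j}=K$, or it has $d_i\ge K$ for an exposed size $\pi_i$. There are at most $W/(KN\pi_1)$ records of the first kind.

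Suppose there are $h\ge1$ records of the second kind for size $\pi_i$. In the epoch of the last one, $b_i\ge K(h-1)$, so Observation 2 gives $y_i\ge NK(h-1)$. Therefore
$$NE\le\frac{W+|Y|}{K\pi_1}+O(1)\le\frac cK\,(W+NE)+O(1),$$
where the last step uses $|Y|\le A/\alpha+O(1)$ and the first claim. For $K\ge2c$ the second claim follows. ∎

Schedule $X$ may also complete tasks while Ledger completes nothing, and these periods leave no trace in the repository. The blank rounds pay for them.

An *$i$-moment* is a time at which some live machine is waiting, or starts a task larger than $s\pi_i$ that is a ballot, a seal or the first task of a run. A $\pi_i$-task completed by $X$ is *excused* if $X$ starts it in $[t,t+\pi_k]$ for some $i$-moment $t$.

**Lemma 4.** *At an $i$-moment, the current pattern exposes $\pi_i$, and at most $N(b_i+K+E+1)$ tasks of size $\pi_i$ have been injected into the repository.*

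*Proof.* If $q$ blocks of a size are present, at most $N(q+1)$ tasks of that size have been injected.

Suppose the epoch is not ripe. Then $P$ is empty or $w_1>s\pi_i$, so $P$ exposes $\pi_i$. Since the epoch is not ripe, fewer than $b_i+K$ blocks of that size are present.

Suppose the epoch is ripe. Then no size $\pi_h\le s\pi_i$ has a present control block. This block has index at most $f_h+1$, so at most $f_h$ blocks of size $\pi_h$ are present, and $b_h\le f_h$. By line 4, the player has no pending task of any such size. Hence $P$ exposes $\pi_i$.

It remains to check that $f_i\le b_i+E$. After an epoch whose pattern contains $\pi_i$, we have $f_i\le b_i$, because $f_i+B\le b_i$ held before it. Any other epoch increases $f_i$ by one. ∎

**Lemma 5.** *The tasks completed by $X$ that are neither covered nor excused have load at most $(\pi_k/L)\,W+cNE+O(1)$.*

*Proof.* Let $X$ start such a $\pi_i$-task on machine $p$ at time $t$. As the task is not excused, Ledger is executing some task on $p$ at time $t$. If that task is a ballot, a seal or the first task of a run, its size is at most $s\pi_i$. It is then completed, because $p$ does not crash before $t+\pi_i$. So $t$ lies in a successful execution of a ballot or seal, or in a productive run. We consider three cases.

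*Ballots and seals.* A machine finishes any given task at most once, so there are at most $mkNE$ such executions. During each, $X$ starts a load of at most $2\pi_k$ on that machine.

*Unmatched productive runs.* Their number is bounded by (1). During each, $X$ starts a load of at most $\Lambda+\pi_k$ on that machine.

*Matched runs.* The task is not covered, so it extends beyond the end of the run. There is at most one such task per run, and the run did not end with a crash. At most $W/L$ runs are full, and at most $mE$ runs end because an epoch is ripe.

Adding the three bounds proves the lemma. ∎

**Lemma 6.** *The number of $\pi_i$-tasks of $X$ that are covered or excused is at most $y_i+NE+O(1)$.*

*Proof.* Write $b^e$ for the value of $b_i$ in epoch $e$. Let $g$ be the last epoch in whose state $Y$ has completed all $Nb^g$ tasks of size $\pi_i$. Epoch 1 has this property.

Update injects tasks only at its start. So $Y$ never runs short of $\pi_i$-tasks in the calls that follow epochs $g,g+1,\dots$. The tokens of these epochs can only be played in those calls. Hence
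$$y_i\ge Nb^g+\#\{\pi_i\text{-tasks covered in epochs}\ge g\}.$$
It remains to show that at most $Nb^g+NE+O(1)$ tasks of size $\pi_i$ are excused, or covered in epochs before $g$. Note that an epoch has at most $mKN$ matched runs, so it covers at most $DN$ tasks.

Call a time a *checkpoint* if it is an $i$-moment, or if the adopted record of an epoch before $g$ was observed at that time and has $d_i<D$. By Lemma 4 and Observation 2, all checkpoints lie in epochs up to $g$. At a checkpoint of epoch $e$, at most $N(b^e+D+E+1)$ tasks of size $\pi_i$ have been injected.

If there is no checkpoint, then no task is excused and $b^g=D(g-1)$, so we are done.

Otherwise, let $e$ be the last epoch with a checkpoint, and let $t^*$ be the supremum of the checkpoints. Every task that $X$ starts before $t^*$ was injected by the time of some checkpoint of epoch $e$. Also, $X$ starts only $O(1)$ of its completed tasks in $[t^*,t^*+\pi_k]$. These two groups include all excused $\pi_i$-tasks and all those covered before epoch $e$. Together they contain at most $Nb^e+NE+O(1)$ tasks of size $\pi_i$.

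Epoch $e$ covers $O(1)$ more tasks. Each epoch strictly between $e$ and $g$ covers at most $DN$ tasks and, having no checkpoint, increases $b_i$ by $D$. These epochs thus cover at most $N(b^g-b^e)$ tasks, and the claim follows. ∎

**Theorem 1.** *Let $\Pi$ be finite, $s\ge1$, $m\ge1$ and $\varepsilon>0$. Suppose that $\alpha$ is attainable, which holds in particular if $\alpha>0$ and a deterministic one-machine algorithm is $\alpha$-competitive with speedup $s$. Then, for suitable $L$ and $K$, Ledger is $(\alpha-\varepsilon)$-competitive with speedup $s$ on $m$ memoryless machines with a numbered repository.*

*Consequently, for every $m$, the optimal ratio of such machines and the optimal ratio of a central scheduler both equal $\mathcal C_1(\Pi,s)$.*

*Proof.* Lemmas 5 and 6, followed by Lemma 3, give
$$|X|\le|Y|+\frac{\pi_k}{L}W+cNE+O(1)\le\Big(\frac1\alpha+\frac{\pi_k}{L}+\frac cK\Big)W+O(1).$$
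Since $c$ does not depend on $K$, it suffices to choose first $L$ and then $K$ large enough.

By Lemma 1, none of the three optimal ratios exceeds the supremum of the attainable ratios. Ledger can be run in each of the three settings, so all three equal this supremum. ∎

Every deterministic one-machine bound for a finite set of sizes now extends to this distributed setting. For example, the results of [2] give ratio $s/(s+2)-\varepsilon$ for $1\le s<4$ and ratio $1-\varepsilon$ for $s\ge4$, for every $m$.

## 4 No Serial Numbers

In this section the repository is plain, $\Pi=\{2,5\}$ and $s=8/5$. We call the tasks *small* and *large*. The upper bounds hold even if machines can read a global clock.

A *phase* is an interval from a restart of one machine to its next crash, during which all other machines are crashed. Tasks are injected only at the starts of phases. An online algorithm completes nothing in a phase of length at most $1$, so the adversary can use such phases to let time pass. It completes no large task in a phase of length $2$.

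At the start of a phase, let $f$ be the time that the algorithm would take to complete its first large task if the phase never ended; possibly $f=\infty$. When $f$ is finite, let $j$ be the number of small tasks completed before that. Then $2j+5\le 8f/5$.

The adversary chooses the length of the phase from the following table. The length is always less than $f$, so the algorithm completes no large task.

| Case | Length | Small tasks completed online | An offline schedule has time for |
|---|---|---|---|
| $f\le5$ (so $j\le1$) | $2j+2$ | at most $j$ | $j+1$ small |
| $5<f\le6$ (so $j\le2$) | $5$ | at most $2$ | $2$ small, or $1$ large |
| $f>6$ | $6$ | at most $4$ | $3$ small, or $1$ large |

The *simple rule* is the variant that uses length $5$ whenever $f>5$.

### 4.1 One Machine

**Lemma 7.** *The ratio $16/21$ is attainable.*

The proof is in the Appendix.

**Theorem 2.** $\mathcal C_1(\{2,5\},8/5)=16/21$.

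*Proof.* The lower bound follows from Lemma 7 and Theorem 1.

For the upper bound, use the simple rule. Schedule $X$ completes $j+1$ small tasks if $f\le5$, and one large task otherwise. Let $x$ and $z$ be its total numbers of small and large tasks, and let $a$ be the algorithm's number of small tasks. At the start of each phase, inject one large task and bring the number of injected small tasks up to $x+2$.

Then $a\le x+2$, and summing over the phases gives $2a\le x+8z$. So the load of $X$, which grows without bound, is
$$2x+5z\ge\frac{11x+10a}{8}\ge\frac{21a-22}{8}.$$
The load of the algorithm is $2a$. ∎

### 4.2 Two or More Machines

Pending small tasks are a threat to the algorithm, because an offline schedule might be completing them. A single machine knows when such a schedule must have run out of them. A machine that has just woken up does not know this, so the same tasks can threaten it again.

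**Theorem 3.** *Let $\Pi=\{2,5\}$ and $s=8/5$. If a deterministic algorithm is $\alpha$-competitive, with $1/2\le\alpha\le1$, on $m$ machines with stable storage and a plain repository, then*
$$(2\alpha-1)\big(1-(1-\alpha)^m\big)\le2(1-\alpha).\tag{2}$$
*In particular, for every $m\ge2$ the optimal ratio is below $0.758$, and hence below $16/21$. The bound given by (2) tends to $3/4$ as $m$ grows.*

*Proof.* Let $Q$ be large. Here $O(1)$ denotes terms independent of $Q$. At time $0$, crash all machines except machine $0$, and inject $Q$ small and $mQ$ large tasks. No other task is ever injected.

The execution has stages $p=0,\dots,m-1$. In stage $p$, machine $p$ receives phases according to the table. Define:

- $Q_p$, the number of small tasks pending when the stage begins;
- $a_p$, the number of small tasks that the algorithm completes in the stage;
- $x_p$ and $z_p$, the sums over the stage of the numbers of small and of large tasks in the last column of the table.

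The stage ends as soon as $x_p>Q_p-3$. Each phase adds between $1$ and $3$ to $x_p$, so $x_p\le Q_p$ and $z_p\le Q$. Checking the three rows gives
$$2a_p\le x_p+5z_p.\tag{3}$$

For each $p$, consider a second execution. At time $0$ the adversary injects only the tasks that were pending at the start of stage $p$, with the same identifiers. It lets time pass on machine $0$ until the starting time of that stage, and then gives machine $p$ the same phases.

Machine $p$ takes no earlier step in either execution, and it sees the same repository in both. So it again completes $a_p$ small tasks and nothing else. An offline schedule can complete $x_p$ small tasks in the second execution, and therefore
$$a_p\ge\alpha x_p-O(1).\tag{4}$$

Return to the first execution. By (4), $Q_p-a_p\le(1-\alpha)Q_p+O(1)$. Hence
$$\sum_p a_p\ge\big(1-(1-\alpha)^m\big)Q-O(1).$$
Let $z=\sum_p z_p$. By (3) and (4),
$$5z\ge(2-1/\alpha)\big(1-(1-\alpha)^m\big)Q-O(1).\tag{5}$$

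Finally, append $Q$ phases of length $2$. An offline schedule completes $z$ large tasks during the stages, and all $Q$ small tasks in these last phases. The algorithm never completes a large task, so
$$2Q\ge\alpha(2Q+5z)-O(1).$$
Substituting (5) and letting $Q\to\infty$ gives (2).

The left side of (2) is nondecreasing in $\alpha$ and in $m$, and the right side decreases in $\alpha$. For $m=2$ and $\alpha=0.758$, the left side exceeds $0.485$ and the right side equals $0.484$. As $m\to\infty$, inequality (2) becomes $\alpha\le3/4$. ∎

With serial numbers the second execution does not exist, because gaps in the numbering show that earlier work was done.

### 4.3 Memoryless Machines

The loss is larger when crashes erase memory. The proof of the next theorem is in the Appendix.

**Theorem 4.** *For $\Pi=\{2,5\}$, $s=8/5$ and every $m\ge1$, the optimal ratio of deterministic algorithms on memoryless machines with a plain repository is at most $8/13$.*

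## 5 Conclusions

We compared one fault-prone machine with many, for deterministic algorithms and finitely many task sizes. With serial numbers, the optimal completed-load ratio is unaffected by parallelism, by the lack of communication, and by the loss of memory. Finding it is therefore a one-machine problem. Without serial numbers, two machines can be strictly worse than one.

Several questions remain. Ledger loses $\varepsilon$, idles, and leaves some tasks pending forever. We do not know whether a general transfer can avoid these costs. In particular, we do not show that exact $1$-competitiveness transfers. For the plain repository, we do not know whether bound (2) is tight for $m\ge2$, or how large the gap between one and many machines can be.

## A Omitted Proofs

### Completed load of one machine

**Proof of Lemma 7.** Fix $\Lambda$ and put $\kappa=16\Lambda$. Let $a_1,a_2$ be the small and large *loads* completed by the player, and let $I$ be the injected small load. For offline schedules $X$ and $Y$ of the game, let $x_1,x_2$ be the small and large loads of $X$, and let $y_2$ be the large load of $Y$. Define
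$$F(X)=16(x_1+x_2)-21(a_1+a_2),\qquad G(Y)=16y_2-21a_2-5I,$$
$$\begin{aligned}J(X,Y)&=40x_1+48x_2+80y_2-80a_1-168a_2\\&=3F(X)+5G(Y)+8(I-x_1)+17(I-a_1).\end{aligned}$$
Note that $J\ge3F+5G$, and that a round increases each of $F$ and $G$ by at most $\kappa$.

The strategy uses two lists.

- *List S* has all small tasks, then all large tasks. It is used if some $X$ had $F(X)\ge5\kappa$ at the end of the previous round.
- *List U* has one small task (if there is one), then all large tasks, then the rest. It is used otherwise.

We prove by induction that, after every round and for all $X$ and $Y$,
$$G(Y)\le2\kappa,\qquad F(X)\le6\kappa,\qquad J(X,Y)\le18\kappa.$$
The bound on $F$ is the lemma. All three quantities are initially zero.

Consider a round of length $\lambda=5u+v$, where $u$ is an integer and $0\le v<5$. In it, let the player complete $j$ small and $h$ large tasks. Let $X$ complete $n_1$ small and $n_2$ large tasks, and let $Y$ complete $n$ large tasks. Then
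$$n,n_2\le u,\qquad n_1\le3(u-n_2)+\lfloor v/2\rfloor.\tag{6}$$
We say that a task *remains* if it is pending for the player after the round. If list S is used and a small task remains, then
$$j=\lfloor4\lambda/5\rfloor\ge4u+\lfloor v/2\rfloor.\tag{7}$$

*The bound on $G$.*

- If no large task remains, then $y_2\le a_2$ and $G\le0$.
- If a large task remains and list U is used, then $h\ge n$, because $s\lambda\ge8n\ge2+5n$ for $n\ge1$. So $G$ does not increase.
- If list S is used, then before the round $5G(Y)\le18\kappa-15\kappa$. After it, $G(Y)\le8\kappa/5$.

*The bound on $F$.*

- If no small task remains, then $a_1=I$ and $F(X)=G(X)-16(I-x_1)\le2\kappa$.
- If a small task remains and list S is used, then (6) and (7) give $2n_1+5n_2\le2j$. So $F$ does not increase.
- If list U is used, then $F(X)<5\kappa$ before the round.

*The bound on $J$.* If no small task remains, then
$$J=3G(X)+5G(Y)-40(I-x_1)\le16\kappa.$$
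If no large task remains, then
$$J=3F(X)+80y_2-105a_2-8x_1-17a_1\le3F(X)\le18\kappa.$$
Otherwise tasks of both sizes remain. The round changes $J$ by $40(2n_1+6n_2+10n-4j-21h)$, and we show that this is not positive.

- For list S, (6) and (7) give $2n_1+6n_2+10n\le16u+2\lfloor v/2\rfloor\le4j$.
- For list U with $h=0$, we have $s\lambda<7$, so $\lambda<5$. Then $n=n_2=0$ and $n_1\le2$. Also, $n_1\ge1$ implies $j=1$.
- For list U with $h\ge1$, we have $j=1$ and $s\lambda<7+5h$. Then
$$2n_1+6n_2+10n\le\tfrac65\lambda+2\lambda<14+10h\le4+21h .$$

This completes the induction. ∎

### Completed load of memoryless machines

**Proof of Theorem 4.** Fix an $\alpha$-competitive algorithm with $\alpha\le1$ and a large integer $Q$. Inject $M=Q^2$ large tasks at time $0$. Only machine $0$ is ever used. Small tasks will arrive at distinct positive multiples of $10$, with identifiers determined by their arrival times.

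Take any such times $t_1<\dots<t_Q<t$. Suppose that the machine restarts at time $t$ and finds the $M$ large tasks and the small tasks with arrival times $t_1,\dots,t_Q$. Since it is memoryless, this determines its behavior. Color the set $\{t_1,\dots,t_Q,t\}$ according to the case that occurs: $f\le5$ with $j=0$, $f\le5$ with $j=1$, or $f>5$. By Ramsey's theorem, there is an infinite set of times whose $(Q+1)$-subsets all have the same color.

The adversary goes through these times in increasing order. If fewer than $Q$ small tasks are pending, it injects one. Otherwise it gives the machine a *main phase*, using the simple rule. In between, it lets time pass with phases of length at most $1$. No large task is ever completed, so all main phases fall in the same case.

Suppose $f\le5$, and stop after $\lfloor Q/2\rfloor$ main phases. In each, an offline schedule completes $j+1$ of the first $Q$ small tasks, while the algorithm completes at most $j\le1$ tasks. Letting $Q$ grow, this case can occur for infinitely many $Q$ only if $\alpha\le1/2$.

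Suppose $f>5$, and stop after $M$ main phases. The number $I$ of injected small tasks is at most $Q+4M$. Append $I$ phases of length $2$. An offline schedule completes every task, while the algorithm completes only small ones. So $2I\ge\alpha(2I+5M)-\Delta$, which gives
$$5\alpha M\le(1-\alpha)(2Q+8M)+\Delta.$$
This case can occur for infinitely many $Q$ only if $\alpha\le8/13$.

One of the two cases occurs for infinitely many $Q$, and hence $\alpha\le8/13$. ∎
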